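\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Multi-Agent Extremum Seeking Under Denial-of-Service Attacks:
An Exponential Gap Between Deterministic and Random-Walk Dithers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extremum seeking loops that share a plant tell their effects apart through the
orthogonality of their dithers. A denial-of-service (DoS) attacker who reads
the packets and blocks each loop separately can destroy this orthogonality,
even when every controller knows which of its packets were lost. This paper
shows that randomization drastically lowers the cost of restoring it. For $N$
loops with normalized affine costs, a random-walk dither that waits for each
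delivery recovers a loop's partial derivative with expected error at most
$6m^{-1/4}$ after $m$ moves. This holds for every $N$ and every attack that
cannot foresee future coin tosses. For deterministic dithers with linear
demodulation of bounded gain, the optimal error under unrestricted attacks has
order exactly $m^{-1/(2N-2)}$ for each $N\ge2$, and accuracy $1/N$ takes
exponentially many deliveries. Identities, a common clock, and knowledge of
one's own losses do not help. The gap persists in the demodulator gain for
free-running and paused dithers at any fixed attack fraction, and in the sensor
resolution for nonlinear demodulators. The random-walk dither also yields a
Nash equilibrium seeking law that needs no clocks, identities, or messages. It
converges almost surely in smooth strongly monotone games with fading-memory
plant dynamics, for every cumulative attack fraction below one.
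\end{abstract}

\section{Introduction}

Large cyber-physical systems are operated by many controllers, each connected
to the plant by its own link. A denial-of-service (DoS) attacker can interrupt
these links selectively. For stabilization, it is well understood how much
interruption a loop tolerates \cite{depersis,cetinkaya}.

Less is known when the loops perform optimization. Extremum seeking control
(ESC) perturbs an input with a dither and correlates the measured cost with
that dither. With several agents, each one isolates its own partial derivative
because the dithers have distinct frequencies \cite{frihauf} or are
statistically independent \cite{liu,bravo}.

Teixeira, Coutinho, Oliveira, and Krstic \cite{source} observed that a DoS
attack can harm ESC in two ways. It removes data, and it can bias the remaining
data by synchronizing with the dither. They sought a design in which an attack
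only costs time, and they listed dynamic plants, several inputs, and games as
open directions. For one loop on a static map, the goal is met by freezing the
whole controller, dither included, during an outage, an idea found in
\cite{labar}. Holding the signals while the dither keeps running is not enough
(Section~\ref{sec:examples}).

With several loops, freezing creates a new weakness: the attacker now sets the
relative timing of the dithers. It can make one agent appear to respond to the
probing of another. A deceptive \emph{player} is known to move the equilibrium
by correlating its exploration with that of a victim \cite{tang,tang2}. Here the
same effect arises although all players are honest and no packet is altered.
Zeroth-order learning has been studied with randomly activated agents
\cite{shen}, in asynchronous games \cite{wang}, with delayed rewards
\cite{heliou}, and with randomly erased actions \cite{hanna}. To our knowledge,
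none of these results covers a schedule chosen after reading the perturbations.

We ask how many delivered packets a loop needs in order to learn its partial
derivative, whatever the attack. The contributions are as follows.
\begin{itemize}
\item For normalized affine costs, a random-walk dither attains expected error
$6m^{-1/4}$ after $m$ moves, for any number $N$ of loops and any
nonanticipating attack (Theorem~\ref{thm:probe}).

\item This gives a Nash equilibrium seeking law for smooth strongly monotone
games with fading-memory dynamics. It converges almost surely for every
cumulative attack fraction $\nu<1$. With a tuned gain, the rate is polynomial
and its exponent does not involve $N$ (Theorem~\ref{thm:nash}).

\item Over all deterministic dithers with linear demodulation of bounded gain,
the optimal error under unrestricted attacks has order $m^{-1/(2N-2)}$ for
fixed $N\ge2$ (Theorem~\ref{thm:linear}). Accuracy $1/N$ requires
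$2^{\Omega(N)}$ deliveries, against $\mathcal O(N^4)$ for the random walk.

\item Nonlinear demodulation does not close the gap. With sensor error $2^{-B}$
and $N\ge3B^2$, deterministic dithers leave an error of $1/(13B)$ under
unrestricted attacks, however long they run (Theorem~\ref{thm:nonlinear}). The
random walk attains $10\cdot2^{-B/4}$.

\item For free-running or paused deterministic dithers, blocking two links for
a fraction $\nu=1/q$ of the horizon already forces a linear demodulator of
accuracy $N^{-3}$ to have gain $N^{\Omega(\nu N)}$ (Theorem~\ref{thm:fraction}).
\end{itemize}

Several tools are borrowed. The fact that a scheduler can withhold only one
step of each agent's random walk underlies the shared coin of \cite{aspnes}.
Estimating a covariation on a coarse grid is standard for noisy high-frequency
data \cite{zhang}. Oscillations at widely separated frequencies are used in
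deletion codes \cite{bukh}, and Ramsey's theorem removes dependence on numerical
labels in \cite{frederickson}. The last step of Theorem~\ref{thm:nash} follows
the theory of partially asynchronous iterations \cite{bertsekas}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:random}
develops the resilient design. Sections~\ref{sec:det} and~\ref{sec:fraction}
prove the lower bounds. Section~\ref{sec:examples} gives two examples, and
Section~\ref{sec:conclusion} concludes.

\textit{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm. For finite
sequences, $\ip{M}{x}=\sum_nM[n]x[n]$ and $M(I)=\sum_{n\in I}M[n]$. Increments
$x[p_t']-x[p_t]$ are \emph{nonoverlapping} if
$p_1\le p_1'\le p_2\le p_2'\le\cdots$.

\section{Problem Formulation}\label{sec:problem}

Consider $N$ loops acting on one plant. At sample $k\ge0$, controller $i$ sends
a scalar command $\theta_i[k]$. Let $\sigma_i[k]=1$ if its link is available
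and $\sigma_i[k]=0$ otherwise. The actuator holds its last input:
\begin{equation}
\theta^a_i[k]=\sigma_i[k]\theta_i[k]+(1-\sigma_i[k])\theta^a_i[k-1],
\end{equation}
with $\theta^a[-1]=\theta[0]$. A sample with $\sigma_i[k]=1$ is a
\emph{delivery} of loop $i$. Deliveries are numbered $0,1,2,\dots$ within each
loop. At a delivery, and only then, controller $i$ receives
\begin{equation}
y_i[k]=J_i(\theta^a[k])+w_i[k],
\end{equation}
where $J_i$ is an unknown cost and $w_i$ accounts for sensor error or plant
transients. Each controller thus knows its own losses. It is told nothing about
the other loops. An agent with a vector input is a group of loops with the same
cost and the same link.

A randomized controller uses independent fair signs $\xi_i[k]$, drawn at the
end of sample $k$. Let $\mathcal F_k$ be generated by the signs drawn before
sample $k$ and by any other randomness that is independent of all the signs.
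The following assumption is in force throughout.

\begin{assumption}\label{as:causal}
The variables $\sigma_i[k]$ and $w_i[k]$ are $\mathcal F_k$-measurable.
\end{assumption}

The attacker may therefore know the costs and all controller states, and may
read each packet before deciding whether to block it.

The basic task is \emph{probing}. The costs are
\begin{equation}\label{eq:affine}
J_i(\theta)=b_i+\sum_{j=1}^Nc_{ij}\theta_j,\qquad
b_i\in\mathbb R,\quad\sum_{j=1}^N|c_{ij}|\le1,
\end{equation}
and commands lie in $[-1,1]$. At its delivery number $m$, that is, after $m$
moves, loop $i$ must produce an estimate $\hat g_i$ of $c_{ii}$. An error bound
that holds for all attacks says precisely that DoS can postpone the answer but
cannot corrupt it.

Probing is itself an equilibrium problem. If the known term $\theta_i^2/2$ is
added to each $J_i$, the resulting strongly monotone game has Nash equilibrium
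$\theta_i^*=-c_{ii}$.

\section{Resilient Extremum Seeking With Random-Walk Dithers}\label{sec:random}

\subsection{Random-Walk Probe}

A probe has a base point $z$, a length $m$, a step $s>0$, a resolution
$r\ge s$, and an amplitude limit $A\in(0,\infty]$. Its delivery $n$ carries the
command $z+x[n]$, for $n=0,\dots,m$, where $x[0]=0$. If delivery $n<m$ occurs
at sample $k$, the controller sets
\begin{equation}
x[n+1]=\begin{cases}x[n]+s\,\xi_i[k],&|x[n]|<A,\\x[n],&\text{otherwise}.\end{cases}
\end{equation}
It repeats the new command until that command is delivered.

Demodulation uses only some of the measurements. Put $n_0=0$. For
$b=1,\dots,m$, let $n_b$ be the first $n>n_{b-1}$ with
$|x[n]-x[n_{b-1}]|\ge r$, or $m$ if there is none. Let $t_b$ be the sample of
delivery $n_b$, and define
\[
X_b=x[n_b]-x[n_{b-1}],\qquad Y_b=y_i[t_b]-y_i[t_{b-1}].
\]
The estimate is
\begin{equation}\label{eq:est}
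\hat g_i=\frac1v\sum_{b=1}^mX_bY_b,\qquad v=ms^2.
\end{equation}

Let $a_j[k]\ge0$ be the size of the step drawn by loop $j$ at the end of sample
$k$, with $a_j[k]=0$ if none is drawn. It is $\mathcal F_k$-measurable. Put
\[
W_j[k]=\sum_{t<k}a_j[t]\xi_j[t],\qquad D_{j,b}=W_j[t_b]-W_j[t_{b-1}].
\]
Then $D_{i,b}=X_b$. Under any attack, the $W_j$ are orthogonal martingales, and
at most one step of each is undelivered. That step is negligible when $s\ll r$.

\begin{lemma}\label{lem:mart}
Suppose that the probe of loop $i$ is almost surely completed, and that
$\sum_{t_0\le k<t_m}a_j[k]^2\le Q$ for all $j$ and a constant $Q$. Let $h_b$ be
$\mathcal F_{t_{b-1}}$-measurable with $|h_b|\le1$. Then
\begin{align}
\E\Big|\sum_bh_bX_bD_{j,b}\Big|&\le2r\sqrt Q\qquad(j\ne i),\label{eq:cross}\\
\E\Big|\sum_bX_b^2-v\Big|&\le2r\sqrt v+v^2/A^2,\label{eq:own}\\
\E\sum_b|X_b|&\le v/r+r.\label{eq:var}
\end{align}
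\end{lemma}

\begin{proof}
The $t_b$ are stopping times. The martingales
$W_j[k\wedge t_m]-W_j[k\wedge t_0]$ are bounded in $L^2$. The product of two
different ones is a martingale, since their signs are independent. Optional
stopping gives
\[
\E[X_bD_{j,b}\mid\mathcal F_{t_{b-1}}]=0\quad(j\ne i),\qquad
\E\sum_bD_{j,b}^2\le Q.
\]
The terms in \eqref{eq:cross} are thus orthogonal. Since $|X_b|\le2r$, their
sum has second moment at most $4r^2Q$.

For $t_{b-1}\le k<t_b$, put $U[k]=W_i[k]-W_i[t_{b-1}]$. Then $|U[k]|<r$ whenever
$a_i[k]\ne0$. Summing over $t_0\le k<t_m$,
\[
\sum_bX_b^2=\sum_ka_i[k]^2+2\sum_kU[k]a_i[k]\xi_i[k].
\]
The last term has second moment at most $4r^2v$. The first term on the right
lies in $[0,v]$. It equals $v$ unless $|x[m]|\ge A$, an event of probability at
most $v/A^2$. This proves \eqref{eq:own}.

Finally, at most one nonzero $X_b$ has modulus below $r$. The others satisfy
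$|X_b|\le X_b^2/r$, and $\E\sum_bX_b^2\le v$. This proves \eqref{eq:var}.
\end{proof}

\begin{theorem}\label{thm:probe}
Consider the costs \eqref{eq:affine} with $|w_i|\le\delta$. Let every loop run
one probe with $z=0$, $s=1/m$, $r=m^{-3/4}$, and $A=\infty$, and then keep its
last command. For every $N$, and every attack under which loop $i$ almost surely
completes its probe,
\begin{equation}\label{eq:probe}
\E|\hat g_i-c_{ii}|\le6m^{-1/4}+4\delta m^{3/4}.
\end{equation}
\end{theorem}

\begin{proof}
Here $\theta_j[k]=W_j[k]\in[-1,1]$ and $|\theta_j^a[k]-W_j[k]|\le s$. Hence
$Y_b$ differs from $\sum_jc_{ij}D_{j,b}$ by at most $2(s+\delta)$.
Lemma~\ref{lem:mart} with $Q=v=1/m$ gives
\[
\E|\hat g_i-c_{ii}|\le\frac{2r}{\sqrt v}\sum_j|c_{ij}|
+2(s+\delta)\Big(\frac1r+\frac rv\Big).
\]
Now use $r/\sqrt v=m^{-1/4}$ and $1/r+r/v\le2m^{3/4}$.
\end{proof}

The estimate is linear in the measurements. With these parameters, the absolute
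values of its weights sum to at most $2\sum_b|X_b|/v\le2m$.

\subsection{Closed-Loop System}

We turn to nonlinear costs and dynamic plants. Let
$F_i=\partial J_i/\partial\theta_i$. Let $\Theta=\prod_i\Theta_i$ be a product of
compact intervals, where loop $i$ knows $\Theta_i$, and put
$\Theta^+=\Theta+[-2,2]^N$.

\begin{assumption}\label{as:game}
The costs are $C^2$, and $F(\theta^*)=0$ for some $\theta^*\in\Theta$. For some
$\mu>0$,
$(F(\theta)-F(\theta'))^\top(\theta-\theta')\ge\mu\|\theta-\theta'\|^2$ on
$\Theta$.
\end{assumption}

Thus $\theta^*$ is the unique Nash equilibrium of the game on $\Theta$. Put
$\Lambda_{ij}=\max_{\Theta^+}|\partial F_i/\partial\theta_j|$ and
$\ell=\|\Lambda\|$, enlarged if necessary so that $\ell\ge\mu$.

\begin{assumption}\label{as:plant}
There are $C_w\ge0$ and $\alpha\in(0,1)$ such that
\[
|w_i[k]|\le C_w\Big(\alpha^k+\sum_{t=0}^k\alpha^{k-t}
\|\theta^a[t]-\theta^a[t-1]\|\Big).
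\]
\end{assumption}

This fading-memory condition covers static maps with bounded delays. It also
covers nonlinear plants that are uniformly contracting in the state and
Lipschitz in the input, with Lipschitz outputs and steady-state costs $J_i$.
Indeed, at each sample the distance to the current equilibrium shrinks by a
fixed factor and grows by at most a multiple of the input increment.

\begin{assumption}\label{as:dos}
There are $\eta\ge0$ and $\nu\in[0,1)$ such that
$\sum_{t<k}(1-\sigma_i[t])\le\eta+\nu k$ for all $i$ and $k$.
\end{assumption}

This is weaker than the duration bound of \cite{source}, which is imposed on
every interval. It lets the attacker save its budget for arbitrarily long
outages.

Each loop runs consecutive probes, called epochs, starting from any
$z_i^0\in\Theta_i$. Epoch $e=0,1,\dots$ has base point $z_i^e$ and parameters
\begin{equation}\label{eq:par}
m=2^e,\quad s=m^{-5/7},\quad r=m^{-4/7},\quad A=m^{-1/7}.
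\end{equation}
With $\hat g_i^e$ given by \eqref{eq:est} and $\Pi_i$ the projection onto
$\Theta_i$, the update is
\begin{equation}\label{eq:law}
z_i^{e+1}=\Pi_i\big(z_i^e-\gamma_e\hat g_i^e\big),\qquad\gamma_e>0.
\end{equation}
A loop counts only its own deliveries, so the epochs of different loops are not
aligned. All actions remain in $\Theta^+$.

\subsection{Stability Analysis}

\begin{theorem}\label{thm:nash}
Let Assumptions~\ref{as:causal}--\ref{as:dos} hold, and put
$d=3+\lceil\log_2\frac1{1-\nu}\rceil$. The law \eqref{eq:par}--\eqref{eq:law}
has the following properties.
\begin{itemize}
\item[(a)] If $\gamma_e\to0$ and $\sum_e\gamma_e=\infty$, then
$\theta^a[k]\to\theta^*$ almost surely.
\item[(b)] If $\gamma_e=\gamma\le\mu/(40d\ell^2)$, then
$\theta^a[k]\to\theta^*$ almost surely, and
\[
\E\|\theta^a[k]-\theta^*\|\le Ck^{-\gamma\mu/4},\qquad k\ge1.
\]
\end{itemize}
The constant $C$ depends on the game (including $N$), the plant, $\gamma$,
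$\nu$, and $\eta$, but not on the attack.
\end{theorem}

\begin{proof}
We bound the lag between loops, then the gradient error, and then the distance
to equilibrium. Constants $C$ and $\mathcal O(\cdot)$ terms are deterministic
and do not depend on the epoch or the attack.

\subsubsection*{Lag Between Loops}
Epoch $e$ begins at delivery number $2^e-1+e$. For $e\ge1$, its delivery numbers
therefore lie in $[2^e,2^{e+2})$. By Assumption~\ref{as:dos}, for all large $k$
the latest delivery of loop $j$ has a number in $[(1-\nu)k/2,\,k]$. The epoch
$e_j[k]$ of that delivery satisfies
\begin{equation}\label{eq:lag}
\log_2k-d\le e_j[k]\le\log_2k.
\end{equation}

Fix a loop $i$ and an epoch $e\ge e_0$, where $e_0\ge d$ is a large constant.
Use the notation of Lemma~\ref{lem:mart} for this probe. For $t_0\le k\le t_m$,
\eqref{eq:lag} gives $|e_j[k]-e|\le d$ and $k\le2^{e+d}$. Thus all steps drawn,
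pending, or delivered in this period have size at most $Cs$, and the lemma
applies with $Q=Cv$.

\subsubsection*{Gradient Error}
Subtract from $\theta_j^a[k]$ all random steps delivered so far, and call the
result $Z_j[k]$. It changes only at the first delivery of an epoch of loop $j$.
Hence the total variation of $Z$ on $[t_0,t_m]$ is at most $C$, and
$\theta^a=W+Z+\mathcal O(s)$ there.

Split the sum in Assumption~\ref{as:plant} into the times up to $t_0$, the later
random steps, and the later changes of $Z$. This gives
$|w_i[k]|\le Cs+\beta[k]$ with $\sum_{k=t_0}^{t_m}\beta[k]\le C$. Write
$D_b=(D_{j,b})_j$. Taylor's formula on $\Theta^+$ then yields, whenever
$t_b>t_{b-1}$,
\[
Y_b=\nabla J_i(\theta^a[t_{b-1}])^\top D_b
+\mathcal O(\|D_b\|^2+s)+\beta_b,
\]
where $\sum_b|\beta_b|\le C$. By \eqref{eq:cross}, \eqref{eq:var},
$|X_b|\le2r$, and \eqref{eq:par},
\begin{multline*}
\E\Big|\hat g_i^e-\sum_b\frac{X_b^2}{v}F_i(\theta^a[t_{b-1}])\Big|\\
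\le C\Big(\frac r{\sqrt v}+r+\frac sr+\frac{sr}v+\frac rv\Big)\le C2^{-e/7}.
\end{multline*}
By \eqref{eq:own}, the sum of the weights $X_b^2/v$ differs from one by at most
$C2^{-e/7}$ in mean. By \eqref{eq:lag}, for $t_0\le k\le t_m$,
\[
|F_i(\theta^a[k])-F_i(z^e)|\le
\sum_j\Lambda_{ij}\sum_{t=e-d}^{e+d-1}|z_j^{t+1}-z_j^t|+C2^{-e/7}.
\]
The right side and $F_i(z^e)$ are bounded. Therefore
$P_e=\|\hat g^e-F(z^e)\|$ satisfies, for $e\ge e_0$,
\begin{equation}\label{eq:P}
P_e\le\ell\sum_{t=e-d}^{e+d-1}\|z^{t+1}-z^t\|+\varphi_e,
\end{equation}
where $\varphi_e\ge0$ and $\E\varphi_e\le C2^{-e/7}$. For $e<e_0$ we have
$P_e\le C$, because the measurements are bounded.

\subsubsection*{Convergence to the Equilibrium}
Put $E_e=\|z^e-\theta^*\|$. The map $F$ is $\ell$-Lipschitz and the projection
is nonexpansive. For $\gamma_e\le\mu/\ell^2$, strong monotonicity gives
\begin{align}
E_{e+1}&\le(1-\gamma_e\mu/2)E_e+\gamma_eP_e,\label{eq:E}\\
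\|z^{e+1}-z^e\|&\le\gamma_e(\ell E_e+P_e).\label{eq:step}
\end{align}

In case (a), $\varphi_e\to0$ almost surely, since its means are summable. So
$P_e$ is almost surely bounded, and the steps \eqref{eq:step} tend to zero. Then
\eqref{eq:P} gives $P_e\to0$, and \eqref{eq:E} gives $E_e\to0$.

In case (b), put $\rho=1-\gamma\mu/4$. Then $\rho^d\ge1/2$ and
$\rho\ge2^{-1/7}$. For an integer $K$, define the finite quantities
\[
\bar E=\sup_e\rho^{-\min(e,K)}\E E_e,\qquad
\bar P=\sup_e\rho^{-\min(e,K)}\E P_e.
\]
Inequality \eqref{eq:E} gives $\bar E\le E_0+4\bar P/\mu$. Combining this with
\eqref{eq:P} and \eqref{eq:step},
\[
\bar P\le C+4d\ell\gamma(\ell\bar E+\bar P)
\le C'+\frac{20d\gamma\ell^2}{\mu}\bar P\le C'+\frac{\bar P}2.
\]
The constants do not depend on $K$. Hence $\E E_e\le C\rho^e$, which also
implies $E_e\to0$ almost surely.

By \eqref{eq:lag}, for large $k$ the error $\|\theta^a[k]-\theta^*\|$ is at most
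the sum of $E_e+C2^{-e/7}$ over $\log_2k-d\le e\le\log_2k$. Both claims follow,
since $\rho^{\log_2k}\le k^{-\gamma\mu/4}$.
\end{proof}

\section{Limits of Deterministic Dithers Under DoS Attacks}\label{sec:det}

\subsection{Deterministic Probe Model}

Suppose that loop $j$ has had $n\le m$ deliveries, at samples
$k_0<\dots<k_{n-1}$, with measurements $y^0,\dots,y^{n-1}$. In a
\emph{deterministic probe}, its command at sample $k$ is
\[
\Phi_j(k_0,\dots,k_{n-1},k;\,y^0,\dots,y^{n-1})\in[-1,1].
\]
Its estimate is a function of $k_0,\dots,k_m$ and $y^0,\dots,y^m$. All these
functions are arbitrary and may differ between loops.

The probe is \emph{linear} if the commands ignore the measurements and
$\hat g_j=\sum_nM_j[n]y^n$. The weights may depend on $k_0,\dots,k_m$, but the
\emph{gain} $\Gamma=\sup\sum_n|M_j[n]|$, taken over loops and delivery times,
must be finite. This class includes sinusoidal and square-wave dithers with any
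linear filtering, and dithers that compensate for past losses.

In the attacks below, the loop to be misled is the \emph{target}. Loops whose
timing is manipulated for this purpose are \emph{helpers}. We first remove the
dependence on the clock.

\begin{lemma}\label{lem:ramsey}
Let $\mathcal Y\subset\mathbb R$ be finite and $\zeta>0$. There are an infinite
set $\mathcal H$ of samples and values $x_j[n;y]\in[-1,1]$ such that
\[
|\Phi_j(k_0,\dots,k_n;y)-x_j[n;y]|\le\zeta
\]
for all $j$, $n\le m$, $y\in\mathcal Y^n$, and $k_0<\dots<k_n$ in $\mathcal H$.
\end{lemma}

\begin{proof}
Color each set $\{k_0<\dots<k_m\}$ by the table of values
$\Phi_j(k_0,\dots,k_n;y)$, indexed by $(j,n,y)$ and rounded to a finite
$\zeta$-net of $[-1,1]$. There are finitely many colors. By Ramsey's theorem,
all $(m+1)$-subsets of some infinite set $\mathcal H$ have the same color. Every
shorter increasing tuple in $\mathcal H$ extends to such a subset.
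\end{proof}

Fix samples $T_0<\dots<T_m$ in $\mathcal H$, with $m+1$ other elements of
$\mathcal H$ before $T_0$ and between any two consecutive ones. The target will
be delivered exactly at these samples. Let
$\tau:\{0,\dots,m\}\to\{0,\dots,m\}$ be any nondecreasing map. Using the
intermediate elements of $\mathcal H$, the attacker can arrange that the latest
delivery of a helper at time $T_n$ has number $\tau(n)$. The attack ends at
$T_m$.

\subsection{Optimal Error With Linear Demodulation}

The error of a linear probe is the supremum of $|\hat g_i-c_{ii}|$, with $w=0$,
over all loops, all costs \eqref{eq:affine}, and all attacks that allow delivery
$m$ of loop $i$. Let $\varepsilon_N(m)$ be its infimum over deterministic linear
probes.

\begin{theorem}\label{thm:linear}
For all $N\ge2$ and $m\ge1$,
\[
\frac{1}{48\big(8m^{1/(2N-2)}+\log_2(2m)\big)}\le\varepsilon_N(m)
\le\frac{2}{m^{1/(2N-2)}}.
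\]
\end{theorem}

In particular, error $\varepsilon$ requires
\[
m\ge\min\big\{(768\varepsilon)^{-(2N-2)},\ 2^{1/(96\varepsilon)-1}\big\},
\]
whereas the random walk needs only $\lceil(6/\varepsilon)^4\rceil$ moves.

\begin{proof}
We first construct a probe. For the lower bound, we show that every loop must
dominate all the others at some frequency, and that there is not enough room for
$N$ such frequencies.

\subsubsection*{An Optimal Probe}
Let $\lambda=\lfloor m^{1/(2N-2)}\rfloor$. Loop $j$ starts at $0$, switches
between $0$ and $A_j=\lambda^{-(j-1)}$ exactly $m_j=\lambda^{2(j-1)}$ times, and
then rests. It averages the $m_j$ difference quotients.

The action of loop $j$ changes across at most $\min(m_i,m_j)$ of the differences
used by loop $i$, each time by $A_j$. Its contribution to the error is at most
\[
|c_{ij}|\frac{\min(m_i,m_j)A_j}{m_iA_i}=|c_{ij}|\lambda^{-|i-j|}.
\]
The total error is at most $1/\lambda\le2m^{-1/(2N-2)}$.

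\subsubsection*{Reduction to Fixed Sequences}
Take a linear probe with finite error $\varepsilon$. Apply
Lemma~\ref{lem:ramsey}, and let $M_i$ be the weights of loop $i$ for the samples
$T_0,\dots,T_m$. They sum to zero, because $b_i$ is arbitrary. Put
$\chi=\varepsilon+\zeta\Gamma$. We prove the lower bound for $\chi$ and then let
$\zeta\to0$, so we may assume $\chi\le1/2$. The costs $J_i=\theta_i$ and
$J_i=\theta_j$ give
\begin{equation}\label{eq:biorth}
\ip{M_i}{x_i}\ge\tfrac12,\qquad|\ip{M_i}{x_j\circ\tau}|\le\chi
\end{equation}
for all $j\ne i$ and all nondecreasing $\tau$.

Let $V_j(n)$ be the largest sum of the moduli of $n$ nonoverlapping increments
of $x_j$. It is positive, since $x_j$ is not constant. Moreover, $V_j(n)$ is
nondecreasing and $V_j(n)/n$ is nonincreasing.

\subsubsection*{What a Helper Can Imitate}
We claim that, for $j\ne i$ and any partition of $\{0,\dots,m\}$ into
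consecutive, possibly empty, intervals $I_1,\dots,I_n$,
\begin{equation}\label{eq:imitate}
\sum_{b=1}^n|M_i(I_b)|\le\frac{4n\chi}{V_j(n)}.
\end{equation}
Take increments attaining $V_j(n)$, with endpoints $p_t,p_t'$ and moduli $d_t$.
Fix a shift $h$ with $|h|<n$. On $I_b$, let $\tau^+$ and $\tau^-$ take the two
values $p_{b+h}$ and $p_{b+h}'$, in the order that makes
$x_j\circ\tau^+-x_j\circ\tau^-$ agree in sign with $M_i(I_b)$. Let both maps
equal $0$ if $b+h<1$, and $m$ if $b+h>n$. They are nondecreasing, so
\eqref{eq:biorth} gives
\begin{equation}\label{eq:match}
\sum_{b:\,1\le b+h\le n}|M_i(I_b)|\,d_{b+h}\le2\chi.
\end{equation}
Summing over the $2n-1$ shifts proves \eqref{eq:imitate}.

\subsubsection*{Decomposition of the Target's Dither}
Let $L=\lceil\log_2(m+1)\rceil$, so that $2^L\le2m$. For $0\le l<L$, define a
step sequence $u_l$ that starts at $x_i[0]$ and is reset to $x_i[n]$ whenever
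its distance from $x_i[n]$ would exceed $2^{-l}V_i(2^l)$. There are fewer than
$2^l$ resets, by the definition of $V_i$. Put $u_L=x_i$.

The sequence $u_0$ is constant. The difference $u_{l+1}-u_l$ has at most
$3\cdot2^l$ constant pieces, and its modulus is at most $2^{1-l}V_i(2^l)$. Apply
\eqref{eq:imitate} to each difference, with the best helper for that level. This
gives
\begin{equation}\label{eq:dominate}
\frac12\le24\chi\sum_{l=0}^{L-1}2^{g_i(l)},\qquad
g_i(l)=\log_2\frac{V_i(2^l)}{\max_{j\ne i}V_j(2^l)}.
\end{equation}

\subsubsection*{Counting Frequencies}
Each $\log_2V_j(2^l)$ has increments in $[0,1]$, so $g_i$ is $1$-Lipschitz. The
sets $\mathcal D_i=\{l:g_i(l)>0\}$ are disjoint. Put $\omega_i=1$ if
$\mathcal D_i$ contains $0$ or $L-1$, and $\omega_i=2$ otherwise. Then
$\sum_i\omega_i\ge2N-2$, so some $i$ satisfies
$|\mathcal D_i|/\omega_i\le L/(2N-2)$.

For this $i$, the complement of $\mathcal D_i$ in $\{0,\dots,L-1\}$ is nonempty,
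and $g_i(l)$ is at most the distance from $l$ to it. If a distance $t$ occurs,
then each of $1,\dots,t-1$ occurs at least $\omega_i$ times. The $a$th smallest
distance on $\mathcal D_i$ is therefore at most $1+(a-1)/\omega_i$. Summing a
geometric series,
\[
\sum_l2^{g_i(l)}\le L+5\cdot2^{|\mathcal D_i|/\omega_i}
\le\log_2(2m)+8m^{1/(2N-2)}.
\]
Substitution into \eqref{eq:dominate} completes the proof.
\end{proof}

\subsection{Nonlinear Demodulation}

The next result allows an arbitrary estimator. The attacker assembles the
helpers into a digital-to-analog converter that masks the target's own effect.

\begin{theorem}\label{thm:nonlinear}
Let $B\ge2$ be an integer, $\delta=2^{-B}$, and $N\ge3B^2$. Consider a
deterministic probe of any length whose commands ignore the measurements. There
are a loop $i$ and two scenarios, each with a cost \eqref{eq:affine}, a finite
attack, and errors $|w_i|\le\delta$, such that loop $i$ has identical delivery
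times and measurements in both, while
\[
c_{ii}=+\frac1{13B}\ \text{ in one},\qquad c_{ii}=-\frac1{13B}\ \text{ in the other}.
\]
The same holds for commands that use the measurements, provided that the
scenarios may also prescribe the measurements of the loops other than $i$.
\end{theorem}

For comparison, Theorem~\ref{thm:probe} with $m=2^B$ gives expected error at
most $10\cdot2^{-B/4}$, for every $N$ and whatever the other loops measure.

\begin{proof}
We choose the helpers and then build the two schedules together. Put
$\varepsilon=1/(13B)$ and $R_l=2^{1-l}$. Apply Lemma~\ref{lem:ramsey} with
$\mathcal Y=\delta\mathbb Z\cap[-2,2]$ and $\zeta=\delta/12$.

\subsubsection*{Choice of Helpers}
An increment has \emph{class} $t$ if its modulus lies in $(R_{t+1},R_t]$. Let
$K_j(t)$ be the largest number of nonoverlapping class-$t$ increments of $x_j$,
maximized over all measurement strings in $\mathcal Y^m$.

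For each pair $(t,l)$ with $0\le t\le l<B$ in turn, take as its helpers the
three unused loops with the largest $K_j(t)$. This uses $3B(B+1)/2<N$ loops. Let
the target $i$ be any remaining loop. A helper $j$ of $(t,l)$ then satisfies
$K_j(t)\ge K_i(t)$. Feed it a maximizing measurement string in both scenarios,
so that $x_j$ is a fixed sequence, and set $c_{ij}=2\varepsilon\,2^{t-l}$. The
two costs are
\[
J_i^\pm(\theta)=\pm\varepsilon(\theta_i-x_i[0])+\sum_{\text{helpers }j}c_{ij}\theta_j.
\]
The moduli of their coefficients sum to at most $\varepsilon+12B\varepsilon\le1$.

Let $n_j^\pm$ be the latest delivery numbers of helper $j$ in the two scenarios.
Define \emph{digit} $l$ by
\[
d_l=\sum_{t\le l}\ \sum_{j\text{ helper of }(t,l)}2^{t-l}
\big(x_j[n_j^-]-x_j[n_j^+]\big).
\]
A helper is \emph{idle} if $n_j^+=n_j^-$. The attacker \emph{activates} it by
advancing it to the start of its next class-$t$ increment in one scenario, and
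to the end of that increment in the other. This adds to $d_l$ a term of either
desired sign, with modulus in $(R_{l+1},R_l]$. Advancing the lagging copy makes
the helper idle again.

Suppose that the target's measurements before delivery $n$ agree in the two
scenarios and lie in $\mathcal Y$. They determine $x=x_i[n;y]-x_i[0]$. Up to an
error $2\zeta$, the two costs at $T_n$ differ by $2\varepsilon(x-\sum_ld_l)$.
It therefore suffices to make the digits track $x$.

\subsubsection*{Tracking the Target}
At $T_0$, all helpers are idle at delivery $0$. Introduce variables
$a_0,\dots,a_B$, initially zero. Before each later delivery of the target, set
$a_B=x$. Then, for $l=B-1,\dots,0$, replace $a_l$ by $a_{l+1}$ if
$|a_l-a_{l+1}|>R_{l+1}$. After this update,
\begin{equation}\label{eq:follow}
|a_l-a_{l+1}|\le R_{l+1}\qquad(0\le l<B).
\end{equation}
A variable $a_l$ changes only if $a_{l+1}$ has just changed, so its new value is
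$x$. The successive changes of $a_l$ are thus nonoverlapping increments of the
target's sequence. Each has a class $t\le l$, and at most $K_i(t)$ have class
$t$.

We maintain the invariant
\begin{equation}\label{eq:inv}
\Big|a_l-\sum_{l'\le l}d_{l'}\Big|\le R_{l+1}\qquad(0\le l<B).
\end{equation}
The changed levels form a final segment of $\{0,\dots,B-1\}$, and we process them
in increasing order. At a changed level $l$, first make all helpers of digit $l$
idle. By \eqref{eq:follow} and \eqref{eq:inv} at level $l-1$, the residual in
\eqref{eq:inv} now has modulus at most $2R_l=4R_{l+1}$. For $l=0$, this follows
from $|a_0|\le2$.

Let $t$ be the class of the change of $a_l$. While the modulus of the residual
exceeds $R_{l+1}$, activate a helper of $(t,l)$ with the sign of the residual.
Each activation either lowers the modulus by at least $R_{l+1}$ or leaves it at
most $R_{l+1}$. Three helpers therefore restore \eqref{eq:inv}. Each helper is
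used at most $K_i(t)\le K_j(t)$ times, so none runs out of increments.

By \eqref{eq:follow} and \eqref{eq:inv}, $|x-\sum_ld_l|\le2R_B=4\delta$. The two
costs at $T_n$ differ by at most $8\varepsilon\delta+2\zeta<\delta/2$. In both
scenarios, report the point of $\mathcal Y$ nearest to the value of $J_i^+$. It
is within $\delta$ of both costs, which closes the induction on $n$.
\end{proof}

\section{Dither-Synchronized Attacks With a Fixed Attack Fraction}
\label{sec:fraction}

Lemma~\ref{lem:ramsey} uses very long outages to defeat arbitrary uses of the
clock. Against the two standard architectures, any positive attack fraction is
enough.

Consider a horizon of $qD$ samples, where $q\ge2$, and let each link be blocked
at most $D$ times. The attack fraction is $\nu=1/q$. Loop $j$ has a fixed
sequence $S_j$ with values in $[-1,1]$ and forms a linear estimate at the end of
the horizon.
\begin{itemize}
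\item A \emph{free-running} probe sends $S_j[k]$ at sample $k$, as in
\cite{source}. Its weights may depend on its whole loss pattern.
\item A \emph{paused} probe sends $S_j[n]$ until delivery $n$ occurs. Its weights
depend only on the number of deliveries.
\end{itemize}
The error $\varepsilon$ and the gain $\Gamma$ are defined as before, over the
attacks within this budget.

\begin{theorem}\label{thm:fraction}
Let $N\ge3q$ and $L=\lfloor N/q\rfloor-2$. For every $D$, every free-running or
paused linear probe with error $\varepsilon\le1/2$ satisfies
\[
3200\,N^2\varepsilon\,\Gamma^{1/L}\ge1.
\]
This remains true if each attack may involve only two links.
\end{theorem}

For $\varepsilon=N^{-3}$, the gain must be at least $(N/3200)^{\lfloor\nu N\rfloor-2}$,
however long the horizon. The random walk reaches this expected error with
horizon and gain $\mathcal O(N^{12})$.

\begin{proof}
We split the target's dither into a coarse part and $L$ finer levels, and show
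that the helpers can imitate each of them. The cost $J_i=\theta_i$ shows that
$\Gamma\ge1/2$. Put $\lambda=2(8\Gamma)^{1/L}\ge2$ and $r_l=2\lambda^{-l}$.

\subsubsection*{Windows and Admissible Attacks}
In the free-running case, divide the samples into $q$ windows of length $D$. The
target will have one fixed loss pattern. A helper may be blocked on any subset of
one window.

In the paused case, divide the first $(q-1)D$ delivery numbers into $q-1$ windows
of length $D$. Deliver the target and a helper simultaneously, except in one
window, where their deliveries are interleaved over $2D$ samples. Each of the two
is blocked $D$ times. This realizes every nondecreasing $\tau$ that maps the
window into itself and is the identity elsewhere.

In both cases the target $i$ has one weight sequence $M$, set to zero at its
blocked samples in the free-running case. We have $\ip{M}{S_i}\ge1/2$, and
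$|\ip{M}{u}|\le\varepsilon$ for every helper path $u$ obtained in these ways.

\subsubsection*{The Coarse Part}
On each window, let $\bar S_j$ be constant and equal to the first value of $S_j$
there. Holding a helper through one window at a time shows that
$|\ip{M}{\bar S_j}|\le(2q+1)\varepsilon$ for $j\ne i$.

The sequences $\bar S_j$ span a space of dimension at most $q$. Choose among them
a basis of maximal volume. By Cramer's rule, each $\bar S_i$ has coordinates of
modulus at most one in this basis. We will choose the target outside the basis,
so that
\begin{equation}\label{eq:coarse}
|\ip{M}{\bar S_i}|\le3q^2\varepsilon.
\end{equation}

Put $u_0=\bar S_i$. We will construct $u_1,\dots,u_L$ with $|S_i-u_l|\le r_l$ on
the support of $M$, such that each window contributes at most
$48N\lambda\varepsilon$ to $|\ip{M}{u_l-u_{l-1}}|$. Together with
\eqref{eq:coarse}, this gives
\[
\tfrac12\le3q^2\varepsilon+48qLN\lambda\varepsilon+\Gamma r_L
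\le49N^2\lambda\varepsilon+\tfrac14.
\]
Since $\lambda\le16\Gamma^{1/L}$, the theorem follows. In both constructions,
$|u_l-u_{l-1}|\le2\lambda r_l$ on the support of $M$.

\subsubsection*{Fine Levels for Paused Probes}
For each window and each $l\in\{1,\dots,L\}$, reserve a loop with the largest
number $K$ of nonoverlapping increments of modulus above $r_l$ in that window.
Since $N>qL+q$, some loop $i$ is neither reserved nor in the basis.

Reset $u_l$ to $S_i$ at the start of each window, and whenever its error would
exceed $r_l$. Inside a window, $u_l$ and $u_{l-1}$ each have at most $K$ further
resets. Their difference vanishes on its first constant piece and has at most
$2K$ other pieces. Split these into two consecutive groups of at most $K$. Match
each group with the increments of the reserved loop, as in \eqref{eq:match}. The
sum of $|M(I)|$ over these pieces is at most $4\varepsilon/r_l$. The window
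contributes at most $8\lambda\varepsilon$.

\subsubsection*{Fine Levels for Free-Running Probes}
For each $l\in\{1,\dots,L\}$, divide each window into \emph{rounds}. A round
starting at $p$ is the interval $[p,p^+)$, where $p^+$ is the first sample by
which two different loops $j$ have each deviated from $S_j[p]$ by more than
$r_l$. The last round stops at the end of the window. At most one loop deviates
within a round; call it the \emph{leader}.

The rounds of all levels have total length $LqD$, and at least $qL$ loops lie
outside the basis. One of these loops, $i$, therefore leads rounds of total
length at most $D$. Block it on those rounds, and put $u_l=S_i[p]$ on each
level-$l$ round $[p,p^+)$. Then $|S_i-u_l|\le r_l$ at all its deliveries.

For $l\ge2$, a level-$l$ round contains at most one starting point of a
level-$(l-1)$ round. Otherwise two loops would vary by more than
$r_{l-1}\ge2r_l$ within it, and both would be leaders. Hence, for every $l\ge1$,
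the difference $u_l-u_{l-1}$ has at most two constant pieces on each level-$l$
round. It vanishes on the first round of a window.

Consider a later round $[p,p^+)$, whose predecessor starts at $p^-$. There are
$j\ne i$ and $a\in(p^-,p]$ such that $\Delta=S_j[a]-S_j[p^-]$ satisfies
$|\Delta|>r_l$. For $t\in[p,p^+]$, let $U_t$ be the applied path of loop $j$ when
the samples in $(p^-,t)$ are blocked. Let $U_t'$ be its path when sample $a$ is
exempted from this blocking. Then
\[
(U_t'-U_t)-(U_p'-U_p)=\Delta\,\mathbf 1_{[p,t)}.
\]
Exchanging the primed and unprimed paths reverses the sign.

These attacks alter the path only on $(p^-,p^+)$. They can therefore be
superposed, with arbitrary signs, over all rounds of the window that have the
same helper and the same parity. Each such family involves four admissible paths.
Summing over helpers and parities gives
\[
\sum_{\text{later rounds}}\big|M([p,t))\big|\le8N\varepsilon/r_l
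\]
for any choice of one prefix $[p,t)$ per round. The first piece of a round is a
prefix, and the second is a difference of two prefixes. The sum of $|M(I)|$ over
the pieces is thus at most $24N\varepsilon/r_l$. The window contributes at most
$48N\lambda\varepsilon$, as required.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

Two exactly solvable examples show why the dither of Section~\ref{sec:random}
both waits for delivery and accumulates its random signs.

\subsection{Holding Without Waiting}

The single-loop law of \cite{source} is
\begin{align*}
\theta[k]&=\hat\theta[k]+a\sin(\omega hk),\\
\hat\theta[k+1]&=\hat\theta[k]-\tfrac{2hK}{a}\sin(\omega hk)\,y_a[k],
\end{align*}
where $y_a$ is the held measurement. Let the period $P=2\pi/(\omega h)$ be an
integer with $P\ge3$, and deliver only the samples divisible by $P$. This attack
meets the duration bound of \cite{source} with $\eta=1$ and $\nu=1-1/P$.

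The held measurement is constant over each period, and the sines sum to zero.
Hence $\hat\theta[nP]=\hat\theta[0]$ for all $n$, and the applied input never
moves. The same happens if the update is switched off during outages. Taking $a$
and $h$ small at fixed $P$ shows that the convergence bound of
\cite[Theorem~1]{source} cannot hold for all the attacks admitted there. Our
results do not use that theorem.

\subsection{Independent Random Dithers}

Let each of two loops draw a fresh sign after every delivery, and send that sign
until it is delivered. The attacker leaves loop~2 alone and blocks loop~1 exactly
when the two commands differ.

The losses of loop~1 are then independent Bernoulli variables with parameter
$1/2$. Yet every measurement it receives equals $b_1+(c_{11}+c_{12})\theta_1$. No
estimator can separate $c_{11}$ from $c_{12}$, however many packets arrive.
Independence does not survive the attacker's scheduling, whereas the martingale
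property used in Lemma~\ref{lem:mart} does.

\section{Conclusion}\label{sec:conclusion}

With several extremum seeking loops, a DoS attacker can corrupt gradient
estimates by changing the relative timing of the dithers. Deterministic dithers
with linear demodulation can prevent this, but their optimal error exponent is
only $1/(2N-2)$. Random-walk dithers achieve the exponent $1/4$ for every $N$,
even when the attacker reads every packet. They yield almost-sure Nash
equilibrium seeking in strongly monotone games with fading-memory dynamics, for
every cumulative attack fraction below one.

The lower bounds use outages whose length can grow with the length of the probe.
If outages have a known maximal length, loops with a common clock can instead
take turns in sufficiently long slots. Three questions remain open: whether
Theorem~\ref{thm:fraction} extends to dithers that depend on the full loss
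history, whether Theorem~\ref{thm:nonlinear} holds for measurement-dependent
commands when all sensors are accurate, and whether $1/4$ is the best exponent
that a randomized probe can achieve uniformly in $N$.

\begin{thebibliography}{99}
\bibitem{depersis} C. De Persis and P. Tesi, ``Input-to-state stabilizing control
under denial-of-service,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.
\bibitem{cetinkaya} A. Cetinkaya, H. Ishii, and T. Hayakawa, ``Networked control
under random and malicious packet losses,'' \emph{IEEE Trans. Autom. Control},
vol.~62, 2017.
\bibitem{frihauf} P. Frihauf, M. Krstic, and T. Ba\c{s}ar, ``Nash equilibrium
seeking in noncooperative games,'' \emph{IEEE Trans. Autom. Control}, vol.~57,
2012.
\bibitem{liu} S.-J. Liu and M. Krstic, ``Stochastic Nash equilibrium seeking for
games with general nonlinear payoffs,'' \emph{SIAM J. Control Optim.}, vol.~49,
2011.
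\bibitem{bravo} M. Bravo, D. Leslie, and P. Mertikopoulos, ``Bandit learning in
concave $N$-person games,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{source} F. S. B. Teixeira, P. H. S. Coutinho, T. R. Oliveira, and
M. Krstic, ``Resilient extremum seeking control for cyber-physical systems under
denial-of-service attacks,'' arXiv:2609.14192, 2026.
\bibitem{labar} C. Labar, C. Ebenbauer, and L. Marconi, ``Extremum seeking with
intermittent measurements: A Lie-brackets approach,'' arXiv:2204.03704, 2022.
\bibitem{tang} M. Tang, U. Javed, X. Chen, M. Krstic, and J. I. Poveda,
``Deception in Nash equilibrium seeking,'' arXiv:2407.05168, 2024.
\bibitem{tang2} M. Tang, M. Abdelgalil, and J. I. Poveda, ``The deceptive bandit
problem: Exploratory coupling and the fragility of multi-agent learning,''
arXiv:2610.09120, 2026.
\bibitem{shen} Y. Shen, Y. Zhang, S. Nivison, Z. I. Bell, and M. M. Zavlanos,
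``Asynchronous zeroth-order distributed optimization with residual feedback,''
arXiv:2109.13866, 2021.
\bibitem{wang} Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, ``First- and
zeroth-order learning in asynchronous games,'' arXiv:2508.09111, 2025.
\bibitem{heliou} A. H\'eliou, P. Mertikopoulos, and Z. Zhou, ``Gradient-free
online learning in games with delayed rewards,'' arXiv:2006.10911, 2020.
\bibitem{hanna} O. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, ``Learning for
bandits under action erasures,'' arXiv:2406.18072, 2024.
\bibitem{aspnes} J. Aspnes and M. Herlihy, ``Fast randomized consensus using
shared memory,'' \emph{J. Algorithms}, vol.~11, 1990.
\bibitem{zhang} L. Zhang, P. A. Mykland, and Y. A\"it-Sahalia, ``A tale of two
time scales: Determining integrated volatility with noisy high-frequency data,''
\emph{J. Amer. Statist. Assoc.}, vol.~100, 2005.
\bibitem{bukh} B. Bukh, V. Guruswami, and J. H{\aa}stad, ``An improved bound on
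the fraction of correctable deletions,'' \emph{IEEE Trans. Inf. Theory}, vol.~63,
2017.
\bibitem{frederickson} G. N. Frederickson and N. A. Lynch, ``Electing a leader in
a synchronous ring,'' \emph{J. ACM}, vol.~34, 1987.
\bibitem{bertsekas} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and
Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\end{thebibliography}
\end{document}
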